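# Stepwise Model Selection with g-Priors: A Slow Rate from the Null Model and a Nearly Minimax Start for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study add–drop search for a probable model in Gaussian linear regression, when no candidate need be true and the covariates may be arbitrarily collinear. We consider priors that charge each covariate a price $\tau^2$ in mean squared residual, up to a constant factor, with $\tau$ above the noise level. They include a mixture of g-priors proposed against model superinduction. Loss is in-sample, and worst cases are taken over an $\ell_1$ ball of means.

For every bounded, precompact dictionary with infinite-dimensional span, a search started at the null model has worst-case loss of order $\tau$ along infinitely many sample sizes. This is no faster than $n^{-1/2}$, however smooth the dictionary. After suitable covariates are appended, the search stops at a model of size of order $1/\tau$, even when a subset of logarithmic size is far more accurate.

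Both failures disappear if only the starting model is changed. The new start approximately maximizes, locally, a volume that does not involve the response. For every design matrix, a search from it that gives priority to additions attains the minimax risk with high probability, up to a factor $O(n\tau^2/\sigma^2)$ and an additive $O(\tau^2)$. Its loss plus $\tau^2$ times its size is optimal in the worst case up to a factor $O(\log p)$, where $p$ is the number of covariates.

*MSC2020 subject classifications:* Primary 62F15, 62J05; secondary 62C20, 41A46.

*Keywords and phrases:* Stepwise regression, g-prior, M-open model selection, superinduction, minimax risk.

## 1. Introduction

Suppose that a response $Y$ is to be explained by some common covariates $X$ and a subset $\gamma$ of the candidates $K_1,\dots,K_p$. Under a g-prior (Zellner, 1986), or a mixture of g-priors (Liang et al., 2008), two subsets are easily compared. There are too many subsets to compare them all, so one searches, usually by starting from the null model and adding or dropping one covariate at a time (Efroymson, 1960; Hans, Dobra and West, 2007). The model reported depends on the search as well as on the prior.

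Fontana and Sansó (2023) examined this practice for large samples in the $\mathcal M$-open setting, with hinge functions and spatial kernels as covariates. They showed that Bayes factors eventually favor the larger of two nested models, and called this *model superinduction*. They proposed a prior that slows the growth, with the aim of keeping the search among small models at little cost in accuracy. This leaves open how small and how accurate the model found by a search can be.

Most theory for greedy search needs well-conditioned subsets of covariates (Das and Kempe, 2011; T. Zhang, 2011). So do the guarantees for posterior sampling of Yang, Wainwright and Jordan (2016) and Kumar et al. (2025). Kernels with neighboring centers violate such conditions. Without them, Barron et al. (2008) proved the rate $(\log n/n)^{1/2}$ for forward regression over $\ell_1$ balls.

Collinearity can make much faster rates possible. The lasso exploits it (Dalalyan, Hebiri and Lederer, 2017), and L. Zhang (2013) constructed an estimator that is nearly minimax over $\ell_1$ balls for every design. His estimator uses semidefinite programming and does not select a subset. Without noise, Siegel and Xu (2022) and Li and Siegel (2024) obtained fast rates for the orthogonal greedy algorithm. That algorithm ranks covariates by their inner product with the residual, whereas a Bayes factor ranks them by the reduction in the residual sum of squares. In the negative direction, Zhang, Wainwright and Jordan (2017) built a particular design on which separable penalized criteria have poor local minima.

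We establish three results for priors that charge a roughly constant price per covariate.

1. From the null model, the slow rate is the true worst case for *every* bounded, precompact, infinite-dimensional dictionary, along a subsequence of sample sizes (Theorem 1).
2. On a suitably enlarged dictionary, the search can stop at a model exponentially larger than a more accurate subset (Theorem 2). In particular, the fast rates of the orthogonal greedy algorithm do not extend to forward regression.
3. From a start computed from the design alone, the same search with the same prior is nearly minimax over $\ell_1$ balls for *every* design, and it balances size against accuracy almost optimally (Theorems 3 and 4).

For hinge functions the change of start improves the rate from $n^{-1/2}$ to $n^{-4/5}$, apart from logarithms.

Section 2 fixes notation and Section 3 describes the priors. Section 4 treats the null start and Section 5 the new one. Section 6 gives examples, and Section 7 discusses the scope of the results. Two lemmas are proved in the Appendix.

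## 2. Stepwise search and set-up

We observe
$$Y=X\alpha+\mu+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),$$
where $X$ has rank $q$, and $\mu,K_1,\dots,K_p$ are orthogonal to $X$. Let $y=\mu+\xi$ be the residual of $Y$ on $X$. Throughout, $\langle u,v\rangle=u^Tv/n$ and $\|u\|^2=\langle u,u\rangle$.

A model is a set $\gamma$ of linearly independent covariates, and $P_\gamma$ is the projection on their span. The model space consists of the models of size at most $\bar k$, where $\bar k=\infty$ is allowed. The mean squared residual and the loss of a model are
$$Q(\gamma)=\|y-P_\gamma y\|^2,\qquad \mathcal L(\gamma)=\|P_\gamma y-\mu\|^2 .$$
The *gain* from adding covariate $j$ is
$$Q(\gamma)-Q(\gamma\cup j)=\frac{\langle y,(I-P_\gamma)K_j\rangle^2}{\|(I-P_\gamma)K_j\|^2}.\tag{1}$$

A *monotone search* makes single additions and deletions, each strictly raising the posterior probability $\pi(\gamma|y)$, until none is available. The *stepwise search* is the monotone search that gives priority to additions. It makes the most probable addition whenever that raises the posterior, and otherwise makes a deletion.

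Let $B_V=\{\sum_j\beta_jK_j:\sum_j|\beta_j|\le V\}$, and let $\mu_K$ be the projection of $\mu$ on the span of all the covariates. We measure misspecification by
$$a(V)=\|\mu-\mu_K\|^2+3\operatorname{dist}(\mu_K,B_V)^2\ \le\ 3\operatorname{dist}(\mu,B_V)^2 .$$
Every model pays the first term.

Finally, let
$$R(V,\tau)=\inf_{\hat\mu}\sup_{\mu\in B_V}\mathbb E\|\hat\mu-\mu\|^2$$
be the minimax risk when the error variance is $n\tau^2$. The actual minimax risk is $R(V,\sigma/\sqrt n)$. The function $R$ is nondecreasing in each argument, and $R(cV,c\tau)=c^2R(V,\tau)$. Hence, for $\tau\ge\sigma/\sqrt n$,
$$R(V,\tau)\le\frac{n\tau^2}{\sigma^2}\,R(V,\sigma/\sqrt n),\qquad R(2V,\tau)\le4R(V,\tau).\tag{2}$$

## 3. g-priors and the price of a covariate

The prior enters our results only through the rate at which it exchanges size for fit.

**Assumptions 1.** For given nonrandom $\tau>0$ and $A\ge1$, the following hold for all $\gamma,\gamma'$ in the model space with $|\gamma|\le|\gamma'|$.

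- **A1.** If $\pi(\gamma'|y)\ge\pi(\gamma|y)$, then $Q(\gamma)-Q(\gamma')\ge\tau^2(|\gamma'|-|\gamma|)$.
- **A2.** If $Q(\gamma)-Q(\gamma')>A\tau^2(|\gamma'|-|\gamma|)$, then $\pi(\gamma'|y)>\pi(\gamma|y)$.

These conditions describe an event, since the posterior depends on the data. They can be checked as follows.

**Proposition 1.** *Suppose that $-2\log\pi(\gamma|y)=\psi(|\gamma|,Q(\gamma))$ up to a constant. Suppose also that*
$$0<c_1\le\partial_x\psi(k,x)\le c_2,\qquad 0<\ell_1\le\psi(k+1,x)-\psi(k,x)\le\ell_2$$
*for sizes up to $\bar k$, and for $x$ in an interval containing every $Q(\gamma)$. Then Assumptions 1 hold with $\tau^2=\ell_1/c_2$ and $A=\ell_2c_2/(\ell_1c_1)$.*

*Proof.* For $k\le k'$ we have $\psi(k',x')-\psi(k,x)=\ell(k'-k)-c(x-x')$ for some $\ell\in[\ell_1,\ell_2]$ and $c\in[c_1,c_2]$. Both conditions follow. □

For the next two examples, let $q$ and $\sigma$ be fixed, $\|\mu\|$ be bounded, $p$ be at most polynomial in $n$, and $\bar k=n^r/2$ with $1/2<r<1$. Apply Lemma 3 of the Appendix with $h=\mu$. It shows that, with probability tending to one, every $Q(\gamma)$ lies between $\sigma^2/2$ and a constant.

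*Mixtures of g-priors.* Let $g$ have any hyper-prior on $[1,n^c]$, common to all models, and let each model of size $k$ have prior probability $\omega_k$. Then
$$\psi(k,x)=-2\log\int(1+g)^{\frac{n-q-k}{2}}\Big(1+\frac{gx}{Q(\emptyset)}\Big)^{-\frac{n-q}{2}}\pi(dg)-2\log\omega_k .$$
For $x\le Q(\emptyset)$, the derivative in $x$ lies between $(n-q)/(2Q(\emptyset))$ and $n/x$. The increment in $k$ is $2\log(\omega_k/\omega_{k+1})$ plus a term in $[0,\log(1+n^c)]$. If the prior odds $\omega_k/\omega_{k+1}$ lie between $n^{c'}$ and $n^{c''}$ with $c'>0$, we obtain $\tau^2=c'\sigma^2\log n/n$ and $A=O(1)$.

*The Fontana–Sansó prior.* Their beta-prime hyper-prior gives $\psi(k,x)=(n-n^r)\log x$ plus a function of $k$. The gamma functions in their Bayes factor contribute $O(\log n)$ to each increment. Their model prior contributes $2\log\{(Cn^{\log n}+p-k-1)/(k+1)\}$. The increments are therefore $2\log^2n+O(\log n)$, and we may take $\tau^2=\sigma^2\log^2n/(2n)$ and $A=O(1)$.

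Our upper bounds require the price to exceed the noise level, in the sense that
$$\tau^2\ge96\,\sigma^2\log(p/\delta)/n\quad\text{for some }\delta\in(0,1/2].\tag{3}$$
With $\delta=1/n$, this holds in the first example when $c'$ is large, and in the second when $n$ is large.

The next bound applies to any start. Its proof uses the greedy inequality of DeVore and Temlyakov (1996) and Barron et al. (2008). The device of first removing a subspace close to all the covariates appears in L. Zhang (2013) and Dalalyan, Hebiri and Lederer (2017), and is related to the argument of Makovoz (1996).

**Proposition 2.** *Let $\gamma_0$ be a model chosen without reference to $y$, and put $d=\max_j\|(I-P_{\gamma_0})K_j\|$. Let $m$ be an integer with $m\ge\max\{|\gamma_0|+1,\ Vd/(2\tau)\}$. Assume $\bar k\ge2m$ and (3).*

*Outside an event of probability $\delta$, if Assumptions 1 hold, then the stepwise search from $\gamma_0$ reaches, in at most $m$ additions, a model $\gamma_1$ with the following property. Every $\gamma$ in the model space that is at least as probable as $\gamma_1$ satisfies*
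$$\mathcal L(\gamma)+\tau^2|\gamma|\le a(V)+37Am\tau^2.\tag{4}$$

*Proof.* Let $h$ be the point of $B_V$ nearest to $\mu_K$. Consider a model $\gamma\supseteq\gamma_0$, with residual $\rho=y-P_\gamma y$ and largest available gain $\Delta$. By (1), $|\langle\rho,K_j\rangle|\le d\sqrt\Delta$ for every $j$. Therefore
$$Q(\gamma)=\langle\rho,y-h\rangle+\langle\rho,h\rangle\le\tfrac12Q(\gamma)+\tfrac12\|y-h\|^2+Vd\sqrt\Delta .$$
The excess $E=Q(\gamma)-\|y-h\|^2$ thus satisfies $E\le4m\tau\sqrt\Delta$.

By A1, the most probable addition has the largest gain. Let $E_t$ and $\Delta_t$ be the values after $t$ additions. There are two cases.

- The initial run of additions ends at some $t<m$. Then $\Delta_t\le A\tau^2$ by A2, so $E_t\le4\sqrt A\,m\tau^2$.
- The run lasts at least $m$ steps. If $E_m>0$, then $1/E_{t+1}-1/E_t\ge\Delta_t/E_t^2\ge1/(16m^2\tau^2)$ for each $t<m$. Hence $E_m\le16m\tau^2$.

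In either case the search reaches a model $\gamma_1$ of size at most $2m$ and excess at most $16Am\tau^2$.

Now let $\pi(\gamma|y)\ge\pi(\gamma_1|y)$. Using A1 if $|\gamma|\ge|\gamma_1|$, and A2 otherwise,
$$Q(\gamma)+\tau^2|\gamma|\le Q(\gamma_1)+A\tau^2|\gamma_1|\le\|y-h\|^2+18Am\tau^2 .$$
Put $u=\|P_\gamma y-\mu_K\|$ and $b=\|h-\mu_K\|$. Expanding the squares gives
$$u^2+\tau^2|\gamma|\le b^2+18Am\tau^2+2\langle\xi,P_\gamma y-h\rangle .$$
On the event of Lemma 3, and by (3), the last term is at most
$$2\{\tau^2(|\gamma|+1)/8\}^{1/2}(u+b)\le\tfrac12\tau^2(|\gamma|+1)+\tfrac12(u^2+b^2).$$
Hence $u^2+\tau^2|\gamma|\le3b^2+37Am\tau^2$. Since $\mathcal L(\gamma)=u^2+\|\mu-\mu_K\|^2$, this is (4). □

Take $\gamma_0=\emptyset$, covariates of norm at most one, and $\mu\in B_V$ with $V\ge\tau$. Proposition 2 then gives loss $O(AV\tau)$ and size $O(AV/\tau)$. We next show that both orders are attained.

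## 4. Two problems with the null start

### 4.1. A slow rate for every dictionary

**Assumptions 2.**

- **A3.** The inputs $x_1,x_2,\dots$ are independent with law $P$, and independent of the errors. The columns of $X$ are the values of $q$ fixed bounded functions, orthonormal in $L^2(P)$.
- **A4.** The dictionary $\mathcal D$ is a uniformly bounded, precompact set of unit vectors in $L^2(P)$. It is orthogonal to those $q$ functions and has infinite-dimensional span.
- **A5.** The covariates at sample size $n$ are the members of a finite nonempty set $\mathcal D_n\subset\mathcal D$, evaluated at the inputs and orthogonalized against $X$.
- **A6.** The prices satisfy $\tau_n\to0$, $\tau_{n+1}/\tau_n\to1$ and $w_n=o(\tau_n)$. Here $w_n=\mathbb E\max_{\phi\in\mathcal D_n}|n^{-1}\sum_iz_i\phi(x_i)|$, with independent standard normal $z_i$.

The condition on $w_n$ says that pure noise does not pay for a covariate. It holds if $n\tau_n^2/\log(2|\mathcal D_n|)\to\infty$. For a Donsker dictionary it holds whenever $n\tau_n^2\to\infty$, which covers BIC.

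Let $\mathcal B$ be the closed convex hull of $\pm\mathcal D$. Let $e_k$ be the infimum of the radii for which $2^k$ balls of $L^2(P)$ cover $\mathcal B$.

**Theorem 1 (Slow rate).** *Under Assumptions 2, fix $V>0$. There are regression functions $f_n\in V\mathcal B$ and an infinite set of sample sizes along which, with probability tending to one,*
$$\|\mu\|^2\ge\frac{V\tau_n}{600},\qquad|\langle\mu,K_j\rangle|\le\tfrac23\tau_n\|K_j\|\ \text{ for all }j,\tag{5}$$
*and every addition to the null model gains less than $\tau_n^2/3$. On this event, if A1 holds, every monotone search from the null model stops at once, with loss at least $V\tau_n/600$.*

*If $\inf_ke_{2k}/e_k>0$, the same holds along all sample sizes, with $600$ replaced by a constant depending on $\mathcal D$.*

The theorem rests on a geometric fact. For $f\in L^2(P)$ put $\|f\|_*=\sup_{\phi\in\mathcal D}|P(f\phi)|$, and define
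$$\eta(t)=\sup\{Pf^2:\ f\in\mathcal B,\ \|f\|_*\le t\}.$$
This is the largest signal in $\mathcal B$ that no single covariate detects at level $t$. Clearly $\eta(t)\le t$. The next lemma, proved in the Appendix, says that this order is always attained.

**Lemma 1.** *Under A4, $\limsup_{t\to0}\eta(t)/t\ge1/288$. If $\inf_ke_{2k}/e_k>0$, then also $\liminf_{t\to0}\eta(t)/t>0$.*

*Proof of Theorem 1.* Put $t_n=\tau_n/(2V)$. Since $\eta$ is nondecreasing and $t_{n+1}/t_n\to1$, Lemma 1 gives $\limsup_n\eta(t_n)/t_n\ge1/288$. We can therefore choose $f_n\in V\mathcal B$ with $\|f_n\|_*\le\tau_n/2$ and, along a subsequence,
$$Pf_n^2\ge(1-o(1))\,V\tau_n/576 .$$
The functions $f_n$ are uniformly bounded.

Write $P_n$ for the empirical mean. We use symmetrization, contraction, and the comparison of Rademacher with Gaussian averages (Ledoux and Talagrand, 1991, Chapters 4 and 6). For any uniformly bounded nonrandom functions $v_n$, they give
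$$\max_{\phi\in\mathcal D_n}\Big\{|(P_n-P)(v_n\phi)|+|(P_n-P)\phi^2|+|P_n(\epsilon\phi)|\Big\}=O_P(w_n)=o_P(\tau_n).\tag{6}$$
Apply this with $v_n=f_n$ and with each common covariate. The remaining empirical means that we need are fixed in number and have errors $O_P(n^{-1/2})$. This is also $o_P(\tau_n)$, because $w_n$ is at least of order $n^{-1/2}$.

After orthogonalizing against $X$, we obtain, uniformly in $j$,
$$\|K_j\|=1+o_P(1),\quad|\langle\mu,K_j\rangle|\le\tfrac12\tau_n+o_P(\tau_n),\quad\langle\xi,K_j\rangle=o_P(\tau_n),$$
and $\|\mu\|^2=Pf_n^2+o_P(\tau_n)$. These estimates and (1) prove the first part. The second part follows in the same way from the second part of Lemma 1. □

Randomizing the moves need not help. Under the hypotheses of Proposition 1, a gain below $\tau^2/3$ gives posterior odds at most $e^{-\ell_1/3}$ in favor of the addition. Consider any Markov chain that is reversible for the posterior and changes the model size by at most one. It leaves the null model with probability at most $pe^{-\ell_1/3}$ per step. For the Fontana–Sansó prior with $p$ polynomial in $n$, the waiting time exceeds every power of $n$.

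### 4.2. Superinduction caused by the search

A signal hidden from the useful covariates can still attract many poor ones.

**Theorem 2.** *Fix a design with nonzero covariates, and a mean with $|\langle\mu,K_j\rangle|\le\frac23\tau\|K_j\|$ for all $j$. Let $M=\lfloor\|\mu\|^2/(25A\tau^2)\rfloor$. Suppose that*
$$1\le M\le\bar k,\qquad n\ge q+p+M+1,\qquad n\tau^2\ge72\sigma^2\log\{(p+M+1)/\delta\}.$$
*Then one can append $M$ covariates, depending on $\mu$ and of arbitrarily small norm, such that the following holds outside an event of probability $\delta$. If Assumptions 1 hold, every monotone search from the null model stops at the model formed by all $M$ new covariates. Its loss is at least $\|\mu\|^2/2$.*

*Proof.* Rescaling a covariate changes no projection, so assume $\|K_j\|=1$. Put $f=\mu/\|\mu\|$. Choose orthonormal vectors $v_1,\dots,v_M$ orthogonal to $X$, to $\mu$ and to every $K_j$. The new covariates are arbitrary nonzero multiples of $u_l=f+\sqrt M\,v_l$.

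Put $\kappa=\tau/6$. Outside an event of probability $\delta$, the inner products of $\xi$ with $f$, the $v_l$ and the $K_j$ are all at most $\kappa$ in absolute value.

Let $J$ be a model formed by $i$ of the new covariates. Direct calculation gives
$$P_Jf=\frac{\sum_{l\in J}u_l}{M+i},\qquad\rho_J:=f-P_Jf=\frac{Mf-\sqrt M\sum_{l\in J}v_l}{M+i},\qquad\langle f,\rho_J\rangle=\|\rho_J\|^2=\frac M{M+i}.$$

*Adding a new covariate.* For $l\notin J$, the vector $(I-P_J)u_l=\rho_J+\sqrt Mv_l$ has squared norm in $[M,2M]$. Its inner product with $\mu$ is at least $\|\mu\|/2$. Its inner product with $\xi$ is at most $\kappa+\frac32\sqrt M\kappa$ in absolute value. By (1), the square root of the gain is at least
$$\frac{\|\mu\|}{2\sqrt{2M}}-\frac52\kappa\ \ge\ \frac{5\sqrt A\,\tau}{2\sqrt2}-\frac{5\tau}{12}\ >\ \sqrt A\,\tau .$$
By A2, every such addition raises the posterior. Consequently no deletion does.

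*Adding an old covariate.* We have $P_JK_j=\langle K_j,f\rangle P_Jf$, with $|\langle K_j,f\rangle|\le2/(15\sqrt M)$. We also have $|\langle\xi,P_Jf\rangle|\le\sqrt M\kappa$. Hence $\|(I-P_J)K_j\|\ge0.99$, and
$$|\langle y,(I-P_J)K_j\rangle|\le\tfrac23\tau+\tfrac{17}{15}\kappa<0.86\,\tau .$$
The gain is below $\tau^2$, so A1 rules out the move.

The search therefore adds the new covariates one at a time and then stops. The squared distance from $\mu$ to their span is $\|\mu\|^2/2$. □

For the means in (5), $M$ is at least of order $V/(A\tau)$, and the loss after $M$ additions is at least of order $V^2/(AM)$. These additions are also the first $M$ steps of forward regression, and the argument applies when $\sigma=0$. The new covariates change the entropy numbers of $B_V$ arbitrarily little. Small entropy numbers therefore cannot improve the bound $V^2/M$ for forward regression, although they do improve it for the orthogonal greedy algorithm.

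## 5. A new starting model

### 5.1. The volume of a model

Proposition 2 calls for a small model whose span is close to every covariate. Let $G_\gamma$ be the Gram matrix of $\gamma$ for $\langle\cdot,\cdot\rangle$. For $\nu>0$ define
$$\mathcal V(\gamma)=\frac{\nu^{|\gamma|}\det(G_\gamma)^{1/2}}{|\gamma|!},\qquad\mathcal V(\emptyset)=1 .$$
When $\nu=V/\tau$, this is the volume of the $\ell_1$ ball of means in model $\gamma$, measured in cubes of side $2\tau$. Determinants appear as model priors in George (2010), and local maximization of volume underlies the rank-revealing factorizations of Gu and Eisenstat (1996). Here $\mathcal V$ is used only to choose the start.

Beginning at the null model, repeat the following.

1. If some deletion more than doubles $\mathcal V$, make it.
2. Otherwise, if some addition more than doubles $\mathcal V$, make it.
3. Otherwise, stop.

Call the result the *volume start* $\gamma_0(\nu)$, and let $k_0$ be its size. Adding $j$ to a model of size $k$ multiplies $\mathcal V$ by $\nu\|(I-P_\gamma)K_j\|/(k+1)$. At termination, therefore,
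$$\|(I-P_{\gamma_0})K_j\|\le\frac{2(k_0+1)}\nu\quad\text{for all }j,\tag{7}$$
$$\|(I-P_{\gamma_0\setminus j})K_j\|\ge\frac{k_0}{2\nu}\quad\text{for }j\in\gamma_0.\tag{8}$$

Condition (7) makes the search succeed. Condition (8) shows that the start is no larger than the statistical difficulty of the problem warrants. Let $d_k$ be the smallest $d$ such that all covariates lie within distance $d$ of some subspace of dimension at most $k$. In particular, $d_0=\max_j\|K_j\|$.

**Lemma 2.** *If a model of size $k_0$ satisfies (8), and $V=\nu\tau$, then*
$$k_0\le\frac{41\,R(V,\tau)}{\tau^2}\qquad\text{and}\qquad k_0\le\min_{k\ge0}\,(k+2\nu d_k).$$

*Proof.* Assume $k_0\ge1$, and let $s_1\ge\dots\ge s_{k_0}$ be the eigenvalues of the Gram matrix $G$. The diagonal entries of $G^{-1}$ are the inverse squares of the distances in (8). Hence
$$\sum_i1/s_i\le4\nu^2/k_0.\tag{9}$$

Give the $k_0$ coefficients independent priors with density $c^{-1}\cos^2(\pi\beta/2c)$ on $[-c,c]$, where $c=V/k_0$. The mean then lies in $B_V$, and each prior has Fisher information $\pi^2/c^2$. We may restrict attention to estimators in the span of the model. The multivariate van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) states that
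$$\mathbb E(\hat\beta-\beta)(\hat\beta-\beta)^T\succeq\big(G/\tau^2+\pi^2c^{-2}I\big)^{-1}.$$
Multiply by $G$ and take traces. By Jensen's inequality and (9),
$$R(V,\tau)\ge\sum_i\frac{\tau^2}{1+\pi^2k_0^2/(\nu^2s_i)}\ge\frac{k_0\tau^2}{1+4\pi^2}\ge\frac{k_0\tau^2}{41}.$$

For the second bound, let $k<k_0$. The Eckart–Young theorem gives $\sum_{i>k}s_i\le k_0d_k^2$. By the Cauchy–Schwarz inequality and (9),
$$(k_0-k)^2\le\Big(\sum_{i>k}s_i\Big)\Big(\sum_{i>k}1/s_i\Big)\le4\nu^2d_k^2 .\qquad\square$$

The construction is short. It adds only to models that satisfy (8), so it never exceeds size $D=1+\min_k(k+2\nu d_k)$. Each move doubles $\mathcal V$, and $\mathcal V(\gamma)\le(\nu d_0)^{|\gamma|}$. There are therefore at most $D\log_2\max(\nu d_0,1)$ moves.

### 5.2. Accuracy and size

**Theorem 3 (A nearly minimax search).** *Let the design and the mean be arbitrary. Let $\nu>0$ and $V=\nu\tau$, and assume (3) and $\bar k\ge2(k_0+1)$. Outside an event of probability $\delta$, if Assumptions 1 hold, the stepwise search from $\gamma_0(\nu)$ stops at a model $\hat\gamma$ with*
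$$\mathcal L(\hat\gamma)+\tau^2|\hat\gamma|\ \le\ a(V)+37A(k_0+1)\tau^2\ \le\ a(V)+37A\{41R(V,\tau)+\tau^2\}.\tag{10}$$
*Every model visited has size at most $a(V)/\tau^2+37A(k_0+1)$. The bound (10) already holds at the end of the first run of additions, and it also holds for the global posterior mode.*

*Proof.* By (7), $Vd/(2\tau)\le k_0+1$, so Proposition 2 applies with $m=k_0+1$. Models visited before $\gamma_1$ have size at most $2m$. All later models, and the global mode, are at least as probable as $\gamma_1$ and so satisfy (4). Lemma 2 gives the second inequality in (10). □

By (2), the loss over $B_V$ is within a factor $O(An\tau^2/\sigma^2)$ of the minimax risk, up to an additive $O(A\tau^2)$. For the two priors of Section 3 the factor is $O(\log n)$ and $O(\log^2n)$. No condition is placed on the correlations between covariates.

The balance between size and accuracy cannot be much improved, even by an exhaustive search that knows $\mu$.

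**Theorem 4.** *There is an absolute constant $c>0$ such that, for every design with $p\ge2$ and all $V,\tau>0$,*
$$\sup_{\mu\in B_V}\min_\gamma\Big\{\|\mu-P_\gamma\mu\|^2+\tau^2(|\gamma|+1)\Big\}\ge\frac{c\,R(V,\tau)}{\log p},$$
*where the minimum is over models of all sizes.*

*Proof.* Suppose that the error variance is $n\tau_1^2$. The penalized all-subsets estimator of Birgé and Massart (2001) has risk at most
$$C\min_\gamma\big\{\|\mu-P_\gamma\mu\|^2+\tau_1^2(1+|\gamma|\log p)\big\},$$
with $C$ absolute. Take $\tau_1^2=\tau^2/(2\log p)$. Then $R(V,\tau_1)$ is at most $C$ times the supremum in the theorem. The scaling argument behind (2) gives $R(V,\tau)\le2\log p\cdot R(V,\tau_1)$. □

The new start improves on the null start for every dictionary of Theorem 1, provided that the dictionary is sampled finely enough.

**Corollary 1.** *Under Assumptions 2, suppose that $\mathcal D_n$ is an $o(\sqrt{\tau_n})$-net of $\mathcal D$, that $n\tau_n^2/\log|\mathcal D_n|\to\infty$, and that $\bar k\tau_n\to\infty$. Suppose that Assumptions 1 hold with probability tending to one, with $A$ bounded. Then, for any $f_n\in V\mathcal B$, the stepwise search from $\gamma_0(V/\tau_n)$ has loss $o_P(\tau_n)$ and size $o_P(1/\tau_n)$.*

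*Proof.* The net condition and Markov's inequality give $a(V)=o_P(\tau_n)$. If $\mathcal D$ has an $\varepsilon$-net of size $k$, then (6) gives $d_k\le\varepsilon+o_P(1)$. Since $\varepsilon$ is arbitrary, Lemma 2 gives $k_0=o_P(1/\tau_n)$. Apply Theorem 3 conditionally on the inputs, with $\delta\to0$ slowly. □

### 5.3. Choosing $\nu$

The posterior can choose $\nu$, so neither $V$ nor $\tau$ has to be known.

**Corollary 2.** *Let $\|K_j\|\le1$ for all $j$, let $N\ge0$ be an integer, and assume (3) and $\bar k\ge2^{N+2}+2$. Run the stepwise search from $\gamma_0(2^i)$ for $i=0,\dots,N$, and let $\hat\gamma$ be the most probable result. Outside an event of probability $\delta$, if Assumptions 1 hold,*
$$\mathcal L(\hat\gamma)+\tau^2|\hat\gamma|\le\inf_{0\le V\le2^N\tau}\Big[a(V)+37A\{164R(V,\tau)+\tau^2\}\Big].$$

*Proof.* Apply Proposition 2 to the run that minimizes the middle expression in (10). This choice is nonrandom, and $\hat\gamma$ is at least as probable as the model $\gamma_1$ of that run.

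To bound the minimum, fix $V$ and take the least $i$ with $2^i\tau\ge V$. Then $a(2^i\tau)\le a(V)$. If $i=0$, then $k_0=0$. Otherwise $2^i\tau\le2V$, and Lemma 2 with (2) gives $k_0\tau^2\le164R(V,\tau)$. □

The change of start does not harm $\mathcal M$-closed consistency. Suppose that $p\le\bar k$ is fixed, the full Gram matrix has a positive definite limit, the true coefficients are fixed, $A\tau^2\to0$ and $n\tau^2\to\infty$. A model that omits a true covariate admits an addition whose gain is bounded away from zero. A model that strictly contains the true one admits a deletion of cost $O_P(1/n)$. Under Assumptions 1, every monotone search therefore ends at the true model with probability tending to one.

## 6. Examples

We take uniform inputs, fixed $V$, and the Fontana–Sansó prior, so that $\tau\asymp n^{-1/2}\log n$. Dictionaries are orthogonalized against the common covariates and normalized. Their parameters are restricted to a grid of polynomial size, fine enough that $a(V)=O(\tau^2)$ for means in $V\mathcal B$. Theorem 1 applies to each example. By Lemma 2, it remains to bound $d_k$.

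### 6.1. Hinge functions

Let $X$ span the linear functions. Use the covariates $(x-t)_+$, with $t$ in a compact subinterval of $(0,1)$.

Choose $O(k)$ breakpoints, including $0$ and $1$, so that consecutive ones are at most $1/k$ apart and have at most $n/k$ inputs strictly between them. Interpolate $(x-t)_+$ linearly in $t$ between the two neighboring breakpoints. The error is at most $1/k$, and it vanishes unless $x$ lies strictly between them. Hence $d_k=O(k^{-3/2})$ and $k_0=O(\tau^{-2/5})$.

Here $e_k\asymp k^{-2}$ (Birman and Solomjak, 1967), so Theorem 1 holds along all sample sizes.

### 6.2. Spatial kernels

Let $X$ be the intercept. Use kernels of fixed bandwidth, with centers and inputs in the unit cube of $\mathbb R^s$.

A Bézier kernel with exponent $v>0$ is Hölder smooth of order $v$ as a function of its center. Piecewise polynomial approximation in the center gives $d_k=O(k^{-v/s})$. A Gaussian kernel is analytic in its center, which gives $d_k=O(\exp(-ck^{1/s}))$.

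| Dictionary | Null start: worst-case loss | Volume start: loss | Volume start: size |
|---|---|---|---|
| Hinge | $\asymp\tau$ | $O(\tau^{8/5})$ | $O(\tau^{-2/5})$ |
| Bézier | $\asymp\tau$ | $O(\tau^{(2v+s)/(v+s)})$ | $O(\tau^{-s/(v+s)})$ |
| Gaussian | $\asymp\tau$ | $O(\tau^2\log^sn)$ | $O(\log^sn)$ |

*Table 1. Orders in probability for means in $V\mathcal B$. For the two kernels, the lower bound for the null start is asserted along a subsequence.*

For Gaussian kernels on an interval, a grid of $O(1/\tau)$ centers suffices, so Theorem 2 also applies along that subsequence. Append its covariates, with norms small enough that the volume start ignores them. On the same data and under the same prior, the two searches then behave as follows.

- The null start selects at least of order $\sqrt n/\log n$ covariates, with loss at least of order $\log n/\sqrt n$.
- The volume start selects $O(\log n)$ covariates, with loss $O(\log^3n/n)$.

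## 7. Discussion

The results separate two causes of large models. One is statistical. For means in $B_V$, the posterior mode has size $O(1+R(V,\tau)/\tau^2)$ when $A$ is bounded, and its balance of size and accuracy is nearly the best possible in the worst case. The other cause is the search, which from the null model can be both inaccurate and extravagant. A heavier prior does not restore the accuracy, since the lower bound in Theorem 1 grows with $\tau$. A larger start does, and it can lead to a much smaller final model.

The results have the following limits.

- The means in Theorems 1 and 2 vary with $n$, as in any minimax lower bound. We do not claim the slow rate for a fixed mean, or for searches that add several covariates at once.
- Theorem 3 concerns in-sample loss and a search that gives priority to additions. A random search may delete the starting covariates before it has used them.
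- Assumptions 1 were not verified for hyper-priors with appreciable mass near $g=0$, such as the hyper-$g$ prior.
- The numerical constants were not optimized.

## Appendix

**Lemma 3.** *Let $h$ be a fixed vector orthogonal to $X$, and let $\delta\in(0,1/2]$. With probability at least $1-\delta$, simultaneously for all $\gamma$, the projection of $\xi$ on the span of $h$ and the covariates in $\gamma$ has squared norm at most $12\sigma^2(|\gamma|+1)\log(p/\delta)/n$.*

*Proof.* Put $x=p/\delta\ge2$ and $s=|\gamma|+1$. The squared norm is $\sigma^2/n$ times a chi-squared variable with at most $s$ degrees of freedom. Since $\mathbb P(\chi_s^2>t)\le2^{s/2}e^{-t/4}$, the bound fails for a given $\gamma$ with probability at most $x^{-5s/2}$. There are at most $x^{s-1}$ models of size $s-1$, and $\sum_{s\ge1}x^{-1-3s/2}\le1/x\le\delta$. □

*Proof of Lemma 1.* In this proof, norms and inner products are those of $L^2(P)$. Let $H$ be the closed span of $\mathcal D$, and put $\|u\|_1=\inf\{c>0:u\in c\mathcal B\}$. Then $|\langle u,v\rangle|\le\|u\|_1\|v\|_*$.

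*First assertion.* The argument is suggested by the fact that a Hilbert space is the midpoint, under interpolation, between a space embedded in it and the dual of that space (see Cobos and Schonbek, 1998). We do not use that theorem.

Suppose, for a contradiction, that $\eta(t)\le t/288$ for all $t\le t^*$. Fix a nonzero $f\in H$ and define
$$\Phi_f(t)=\min_{u\in H}\big\{\tfrac12\|f-u\|^2+t\|u\|_1\big\}.$$
Let $f_t$ be the minimizer, and put $r_t=f-f_t$ and $N_t=\|f_t\|_1$. Optimality gives $\|r_t\|_*\le t$. Evaluating the objective for $t'$ at $f_t$ gives
$$\Phi_f(t')\le\Phi_f(t)-(t-t')N_t\qquad(t,t'>0).\tag{11}$$
It follows that $N_t$ is nonincreasing in $t$. Also $\Phi_f(t)\to0$ as $t\to0$, because $f$ lies in the closed span. Thus $r_t\to0$, and $t/N_t\le t^*$ for all small $t$.

Fix such a $t$. For $k\ge0$ put
$$t_k=2^{-k}t,\qquad u_k=r_{t_k}-r_{t_{k+1}},\qquad a_k=t_kN_{t_{k+1}} .$$
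Then $\|u_k\|_1\le2N_{t_{k+1}}$ and $\|u_k\|_*\le2t_k$. Applying our supposition to $u_k/(2N_{t_{k+1}})$ gives $\|u_k\|^2\le a_k/72$. By (11), $a_k/4\le\Phi_f(t_{k+1})-\Phi_f(t_{k+2})$, and so $\sum_ka_k\le4\Phi_f(t)$.

Since $r_{t_{k+1}}=u_{k+1}+\dots+u_{k+4}+r_{t_{k+5}}$, we have
$$\|r_{t_k}\|^2-\|r_{t_{k+1}}\|^2=\|u_k\|^2+2\sum_{i=1}^4\langle u_k,u_{k+i}\rangle+2\langle u_k,r_{t_{k+5}}\rangle .$$
The last term is at most $4N_{t_{k+1}}t_{k+5}=a_k/8$. Bound each $2\langle u_k,u_{k+i}\rangle$ by $\|u_k\|^2+\|u_{k+i}\|^2$, and sum over $k$. This yields
$$\|r_t\|^2\le9\sum_k\|u_k\|^2+\frac18\sum_ka_k\le\frac14\sum_ka_k\le\Phi_f(t).$$
Hence $tN_t=\Phi_f(t)-\frac12\|r_t\|^2\ge\frac12\Phi_f(t)$. By (11), $\Phi_f(t/2)\le\frac34\Phi_f(t)$ for all small $t$.

Every $f\in H$ therefore belongs to one of the sets
$$F_m=\{f\in H:\ \Phi_f(2^{-k})\le m(3/4)^k\text{ for all }k\ge0\},\qquad m=1,2,\dots$$
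For fixed $t$, the map $f\mapsto\Phi_f(t)$ is continuous, convex and even. Each $F_m$ is thus closed, convex and symmetric. By Baire's theorem, some $F_m$ contains a closed ball of $H$ about zero, of radius $\varrho>0$.

Given $t>0$, choose a finite $(t/\varrho)$-net of $\mathcal D$. Since $H$ is infinite-dimensional, some $f\in H$ of norm $\varrho$ is orthogonal to this net. Then $\|f\|_*\le t$, so $f_t=0$ and $\Phi_f(t)=\varrho^2/2$. For $t=2^{-k}$ with $k$ large, this contradicts $f\in F_m$.

*Second assertion.* We use the duality theorem of Artstein, Milman and Szarek (2004). It gives absolute constants $\alpha,\beta$ such that the covering numbers of a symmetric convex body $C$ and the Euclidean ball $U$ satisfy $N(U,\alpha C^\circ)\le N(C,U)^\beta$.

Apply it to the projection of $\mathcal B$ on a finite-dimensional subspace that approximates $\mathcal B$ within $e_k$. We obtain an absolute constant $a$ and an absolute integer $b$ such that the unit ball of $H$ is covered by $2^{bk}$ sets of $\|\cdot\|_*$-diameter at most $ae_k$. Since $2^k$ balls of radius $2e_k$ cover $\mathcal B$, the set $\mathcal B$ is covered by $2^{(b+1)k}$ sets of $\|\cdot\|_*$-diameter at most $2ae_k^2$.

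On the other hand, $\mathcal B$ contains more than $2^{(b+1)k}$ points at mutual distance at least $e_{(b+1)k}/2$. Two of them lie in the same covering set. Half their difference is a function $f\in\mathcal B$ with $\|f\|_*\le ae_k^2$ and $\|f\|\ge e_{(b+1)k}/4$.

The doubling condition now gives $\eta(ae_k^2)\ge ce_k^2$ for some $c>0$. It also shows that $e_{k+1}/e_k$ is bounded away from zero. Since $e_k\to0$ and $\eta$ is nondecreasing, $\eta(t)/t$ is bounded away from zero for small $t$. □
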